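# The Price of Outperforming Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model influences the data on which it is evaluated, retraining leads to a performatively stable point, which is only approximately optimal. Perdomo, Zrnic, Mendler-Dünner and Hardt asked whether a comparable procedure can efficiently reach the performative optimum. We show that, under their assumptions, no efficient procedure even improves on the worst-case guarantee of retraining.

Suppose the loss is $\gamma$-strongly convex in the model and $L$-Lipschitz in the data, and the distribution map is $\varepsilon$-sensitive. Stable points then have excess performative risk at most $L^2\varepsilon^2/(2\gamma)$. Lowering this bound by any fixed percentage takes exponentially many deployments in the dimension, and is NP-hard when the distribution map is known. More precisely, excess risk below $L^2\varepsilon^2/(2\tau)$ requires order $\prod_i\max\{1,\tau/\lambda_i\}$ deployments, where the $\lambda_i$ are the curvatures of the loss. For weak performative effects, retraining with random linear tilts matches this bound up to a factor nearly linear in the dimension.

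As $\varepsilon\to0$, the same law holds for each fixed smooth, strongly convex learning problem, including strategic classification with unknown utilities.

## 1 Introduction

Retraining is the cheapest response to performativity. The decision-maker deploys a model, waits for the population to react, and fits a new model to the resulting data. This requires no understanding of why the data moved.

Consider a lender whose credit score has settled after several such rounds. The score is optimal for the applicants it currently attracts. A different score might induce different behavior and lose less money, but the only way to find out is to put it into production. The lender would like to know how many experiments are needed before they pay off.

Perdomo et al. [1] formalized this setting. They proved that retraining converges when the loss is smooth and strongly convex and performative effects are weak, and that its limit lies near the performative optimum. In their Section 4 they ask whether analogous procedures can efficiently compute the optimum itself. As evidence of difficulty, they show that the performative risk can be concave.

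Nonconvexity leaves the quantitative questions open. Can some algorithm close half of the gap left by retraining? Can it close one percent? What does each further improvement cost, and which features of the problem set that cost?

### 1.1 Our contributions

We measure a model $\theta\in\mathbb R^d$ by its *excess performative risk*, the amount by which its performative risk exceeds the minimum. A short calculation bounds the excess of a stable point by $L^2\varepsilon^2/(2\gamma)$. Our first result is that this value, including the constant $1/2$, is the exact limit of efficient algorithms.

**Theorem 1.1 (Informal).** *For every $\varepsilon>0$ and $\eta\in(0,1)$, guaranteeing an excess below $(1-\eta)L^2\varepsilon^2/(2\gamma)$ takes at least $(1-\eta)^{-d}/36-1$ deployments. If the distribution map is given explicitly, the task is NP-hard.*

The bound covers randomized, adaptive algorithms that see the entire induced distribution after each deployment. With a thousand parameters, a five percent improvement over retraining takes more than $10^{20}$ deployments.

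This is one end of a trade-off that we describe at every accuracy. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of a matrix that bounds the curvature of the loss from below, and define

$$N(\tau)=\prod_{i=1}^d\max\Big\{1,\frac{\tau}{\lambda_i}\Big\}.$$

**Theorem 1.2 (Informal).** *Excess $L^2\varepsilon^2/(2\tau)$ requires $\Omega(N(\tau))$ deployments. When performative effects are weak, $\widetilde O(d\,N(\tau))$ deployments suffice.*

When all curvatures equal $\gamma$, this says that $T$ deployments improve on retraining by a factor $T^{-1/d}$. The algorithm behind the upper bound adds a random linear term to the loss, retrains until convergence, and keeps the best result of many trials.

Finally, the lower bound does not depend on a specially chosen loss. Fix any smooth, strongly convex loss and any compactly supported population whose risk responds to shifts at first order. As $\varepsilon\to0$, both bounds hold for that problem, with the $\lambda_i$ equal to the eigenvalues of its Hessian. We prove the same statement for best-responding agents in strategic classification.

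### 1.2 Related work

**Performative stability.** The cost of finding stable points is well studied. Mendler-Dünner et al. [2] identify the convergence threshold of repeated gradient descent, and Khorsandi et al. [3] show that the rate of retraining is tight. Anagnostides et al. [4] prove PPAD-hardness and exponential query bounds for stability just beyond the convergence threshold. Farina and Perdomo obtain stable mixtures from no-regret learning [5] and nearly determine their deployment complexity [6]. Our lower bounds concern optimality, and they hold on instances where a single retraining step reaches stability.

**Performative optimality.** Miller et al. [7] show that stable points can be very suboptimal when $L$ is large. They and Izzo et al. [8] optimize the performative risk under structural assumptions on the distribution map. Our results show that some extra assumption is needed for any worst-case gain over retraining. Hardt et al. [9] prove NP-hardness of strategic classification for general cost functions, in a combinatorial setting without strong convexity or weak effects.

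The closest work is that of Jagadeesan et al. [10], who use sensitivity alone to bound the risk of models that have not been deployed. Their covering argument, combined with Theorem 4.3 of [1], reaches excess $L^2\varepsilon^2/(2\tau)$ with $(C\tau/\gamma)^d$ deployments for a constant $C>1$. Our inequality (2) is their lower confidence bound combined with strong convexity.

**Global optimization.** Hiding a cone-shaped well in a flat landscape is the classical source of lower bounds for Lipschitz optimization [11, Theorem 1.1.2]. Bachoc et al. [12] characterize the instance-dependent cost of certified Lipschitz optimization up to factors exponential in $d$. In our problem, a factor $C^d$ in deployments is a factor $C$ in risk, so bounds of that precision cannot decide whether retraining can be beaten. Our main technical contribution is to remove the exponential slack on both sides.

**Borrowed techniques.** The expression for $\log N(\tau)$ has the reverse water-filling form of Gaussian rate-distortion theory [13], which guided our choice of hard distribution. Random linear tilts appear in online learning [14] and in private learning [15], where they are also analyzed through a Jacobian. Our change of variables is Minty's parametrization of a monotone operator [16]. The use of list decoding to turn an oracle bound into computational hardness follows Dobzinski and Vondrák [17].

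## 2 Framework and main definitions

Models lie in a closed convex set $\Theta\subseteq\mathbb R^d$, and data lie in a set $\mathcal Z\subseteq\mathbb R^m$. Norms are Euclidean and logarithms are natural. The loss $\ell(z;\theta)$ is differentiable in $\theta$. We assume that expectations are finite and commute with this derivative.

### 2.1 Excess performative risk

Following [1], deploying $\theta$ induces a distribution $\mathcal D(\theta)$ on $\mathcal Z$. The map $\mathcal D$ is *$\varepsilon$-sensitive* if $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|$ for all $\theta,\theta'$. We write

$$\mathrm{DPR}(\varphi,\theta)=\mathbb E_{Z\sim\mathcal D(\varphi)}\,\ell(Z;\theta),\qquad \mathrm{PR}(\theta)=\mathrm{DPR}(\theta,\theta).$$

A *performative optimum* $\theta_{\rm PO}$ minimizes $\mathrm{PR}$. A *stable point* $\theta_{\rm PS}$ minimizes $\mathrm{DPR}(\theta_{\rm PS},\cdot)$.

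**Definition 2.1 (excess).** The excess performative risk of $\theta$ is $\mathrm{Exc}(\theta)=\mathrm{PR}(\theta)-\inf_{\Theta}\mathrm{PR}$.

**Example 2.2 (linear response).** Let $\ell(z;\theta)=Lz+\gamma\theta^2/2$ on the real line, and let $\mathcal D(\theta)$ be the point mass at $\varepsilon\theta$. Then $\theta_{\rm PS}=0$, $\theta_{\rm PO}=-L\varepsilon/\gamma$, and $\mathrm{Exc}(\theta_{\rm PS})=L^2\varepsilon^2/(2\gamma)$. This example says nothing about algorithms other than retraining, since two deployments identify any affine response on the line.

### 2.2 Assumptions and algorithms

Throughout, $\mathcal D$ is $\varepsilon$-sensitive. We use three further conditions.

- **(A1)** *Lipschitz loss.* $|\ell(z;\theta)-\ell(z';\theta)|\le L\|z-z'\|$ for all $z,z',\theta$.
- **(A2)** *Strong convexity.* For every $\varphi$, the function $\theta\mapsto\mathrm{DPR}(\varphi,\theta)-\frac12\theta^\top H\theta$ is convex. Here $H$ is symmetric, with eigenvalues $0<\gamma=\lambda_1\le\dots\le\lambda_d$.
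- **(A3)** *Smoothness.* $\|\nabla_\theta\ell(z;\theta)-\nabla_\theta\ell(z';\theta)\|\le\beta\|z-z'\|$ for all $z,z',\theta$.

A $\gamma$-strongly convex loss satisfies (A2) with $H=\gamma I$. We abbreviate

$$\omega=L\varepsilon,\qquad \rho=\varepsilon\beta/\gamma .$$

Retraining converges when $\rho<1$ [1, Theorem 3.5]. Let $\nabla_2$ denote the gradient in the second argument. By Kantorovich–Rubinstein duality, (A1) and (A3) respectively give

$$
\begin{aligned}
|\mathrm{DPR}(\varphi,\theta)-\mathrm{DPR}(\varphi',\theta)|&\le\omega\|\varphi-\varphi'\|,\\
\|\nabla_2\mathrm{DPR}(\varphi,\theta)-\nabla_2\mathrm{DPR}(\varphi',\theta)\|&\le\varepsilon\beta\|\varphi-\varphi'\|.
\end{aligned}\tag{1}
$$

Our upper bounds use (A1) and (A3) only through (1). Under (A1) and (A2), $\mathrm{PR}$ is continuous and coercive, so an optimum exists.

**Definition 2.3 (algorithm).** An algorithm with $T$ deployments knows $\Theta$, $\ell$, and the constants above. It chooses $\theta_1,\dots,\theta_T$ adaptively, possibly at random, and observes each $\mathcal D(\theta_t)$ exactly. It then returns some $\hat\theta\in\Theta$, which need not have been deployed.

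Lower bounds in this model also apply to algorithms that observe only samples.

## 3 When retraining cannot be outperformed

We first record what retraining guarantees. We then show that neither experiments nor computation can efficiently improve the guarantee.

### 3.1 The guarantee of retraining

Let $F(q)=\nabla_2\mathrm{DPR}(q,q)$. For $q,\theta\in\Theta$, $v=\theta-q$, and any $\tau>0$, inequality (1) and (A2) give

$$
\begin{aligned}
\mathrm{PR}(q)-\mathrm{PR}(\theta)&\le\omega\|v\|-\tfrac12v^\top Hv-\langle F(q),v\rangle\\
&\le\frac{\omega^2}{2\tau}+\tfrac12v^\top(\tau I-H)v-\langle F(q),v\rangle .
\end{aligned}\tag{2}
$$

**Proposition 3.1.** *Suppose that (A1) and (A2) hold.*

*(a) Every stable point satisfies $\mathrm{Exc}(\theta_{\rm PS})\le\omega^2/(2\gamma)$ and $\|\theta_{\rm PS}-\theta_{\rm PO}\|\le2\omega/\gamma$.*

*(b) Suppose that $\Theta$ has diameter $D$ and $\|F\|\le L_\theta$. Repeated gradient descent, $\theta_{t+1}=\Pi_\Theta(\theta_t-\alpha F(\theta_t))$ with $\alpha=D/(L_\theta\sqrt T)$, satisfies*

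$$\frac1T\sum_{t=1}^T\mathrm{Exc}(\theta_t)\le\frac{\omega^2}{2\gamma}+\frac{L_\theta D}{\sqrt T}.$$

*Proof.* Take $\theta=\theta_{\rm PO}$ and $\tau=\gamma$ in (2). At a stable point $q$ we have $\langle F(q),v\rangle\ge0$. The first line of (2) then gives the distance bound, and the second gives the excess bound.

For (b), sum (2) over $q=\theta_t$. The regret bound for online gradient descent [18] gives $\sum_t\langle F(\theta_t),\theta_t-\theta_{\rm PO}\rangle\le D^2/(2\alpha)+\alpha TL_\theta^2/2=L_\theta D\sqrt T$. ∎

The distance bound is Theorem 4.3 of [1], and the excess bound is a small refinement of its proof. Part (b) adopts the no-regret viewpoint of [5]. It shows that the level $\omega^2/(2\gamma)$ can be approached efficiently for every $\varepsilon$, even when retraining does not converge.

### 3.2 A lower bound for all algorithms

**Theorem 3.2.** *Fix $L,\varepsilon,\tau>0$ and a positive definite matrix $H$. Let $\Theta$ contain the ball of radius $\omega/\gamma$ around the origin, and let*

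$$\ell(z;\theta)=Lz+\tfrac12\theta^\top H\theta,\qquad z\in\mathbb R .$$

*For every algorithm with $T$ deployments, there is an $\varepsilon$-sensitive distribution map on which*

$$\Pr\Big[\mathrm{Exc}(\hat\theta)<\frac{L^2\varepsilon^2}{2\tau}\Big]\le\frac{18\,(T+1)}{N(\tau)} .$$

This loss satisfies (A1)–(A3) for every $\beta\ge0$. It is also $\lambda_d$-jointly smooth in the sense of [1], and retraining reaches the stable point $0$ in one step. Taking $H=\gamma I$ and $\tau=\gamma/(1-\eta)$ gives the first claim of Theorem 1.1.

*Proof sketch.* Choose units in which $\omega=\tau=1$, and put $f(v)=\frac12v^\top Hv$. The performative risk can then be $f+h$ for any $1$-Lipschitz function $h$. We first choose $h$ to cancel $f$ wherever its slope allows, which creates a plateau. We then dig a well of depth $1/2$ at a random location $u$. A deployment at a point $v$ of the plateau detects the well only if

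$$\|u-v\|<f(u)-f(v)+\tfrac12 .$$

Wells near the origin are easy to find because there is little room to hide them. Wells where $f$ is steep are easy to find because they are visible from far away. The main step, Lemma A.1, balances these two effects. It constructs a distribution of $u$ under which every deployment has detection probability at most $18/N(\tau)$. A union bound finishes the argument. Appendix B.1 gives the complete proof.

### 3.3 Known distribution maps

One might hope that the obstacle disappears once the response of the population has been modeled. However, the same threshold reappears as a computational one.

**Theorem 3.3.** *Fix positive rationals $L,\gamma,\varepsilon$ and $\eta<1$. Let $\Theta=\mathbb R^d$ and $\ell(z;\theta)=Lz+\frac\gamma2\|\theta\|^2$. The input is a polynomial-time program that evaluates an $\varepsilon$-Lipschitz function $z(\theta)$ to any requested number of bits, and $\mathcal D(\theta)$ is the point mass at $z(\theta)$. It is NP-hard to find $\theta$ with*

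$$\mathrm{Exc}(\theta)\le(1-\eta)\frac{L^2\varepsilon^2}{2\gamma}.$$

The proof, in Appendix B.2, digs a well at an encoding of each satisfying assignment of a formula. List decoding keeps the resulting map efficiently computable.

## 4 Relating deployments and excess risk

We now show that $N(\tau)$ is the right quantity. Adding a linear term to the loss moves the stable point without slowing the convergence of retraining. Our algorithm explores by choosing this term at random.

**Definition 4.1 (tilted retraining).** Suppose that $\rho<1$, and fix $\tau>\gamma$, $\eta\in(0,1]$, and $\theta_0\in\Theta$. Let $k$ be the number of eigenvalues of $H$ below $\tau$, with orthonormal eigenvectors $e_1,\dots,e_k$. Let $B$ be the $k\times d$ matrix with rows $\sqrt{\tau-\lambda_i}\,e_i^\top$. Set

$$s=\omega\sqrt{\frac{\eta}{2\tau}},\qquad R=\frac{2(k+1)\omega\sqrt\tau}{\gamma},\qquad\Gamma=\frac{6k\tau}{\gamma\eta},\qquad n=1+\Big\lceil\frac1{1-\rho}\log\frac{3\Gamma^3}{1-\rho}\Big\rceil .$$

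A *trial* draws $w\in\mathbb R^k$ with density proportional to $\max\{\|w\|,s\}^{-k}$ on the ball $\|w\|\le R$. It then computes

$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\ \mathrm{DPR}(\theta_t,\theta)-\langle w,B\theta\rangle,\qquad t=0,\dots,n-1,$$

and deploys $\theta_n$ to measure its performative risk. *Tilted retraining* runs independent trials and returns the best final model.

**Theorem 4.2.** *Suppose that (A1)–(A3) hold, $\rho<1$, and $\|\theta_0-\theta_{\rm PS}\|\le\omega/\gamma$. Define*

$$N_\varepsilon(\tau)=\prod_{i=1}^k\frac{\tau-\varepsilon\beta}{\lambda_i-\varepsilon\beta}.$$

*With probability at least $1/(24\,k\,N_\varepsilon(\tau)\log\Gamma)$, a trial satisfies*

$$\mathrm{Exc}(\theta_n)\le(1+\eta)\frac{L^2\varepsilon^2}{2\tau}.$$

*Hence, for $p\le1/2$, tilted retraining attains this excess with probability $1-p$ after*

$$O\Big(\frac{k\,N_\varepsilon(\tau)}{1-\rho}\,\log^2\frac{\Gamma}{1-\rho}\,\log\frac1p\Big)$$

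*deployments.*

Ordinary retraining supplies $\theta_0$ after logarithmically many steps. Moreover, $N_\varepsilon(\tau)\le(1-\rho)^{-k}N(\tau)$, which is at most $2N(\tau)$ when $\rho\le1/(2k)$. The factor $1+\eta$ costs little, because replacing $\tau$ by $(1+1/d)\tau$ multiplies $N$ by at most $e$.

*Proof sketch.* Let $q(w)$ be the stable point of the tilted loss, and let $Y(w)=w+Bq(w)$. Completing the square in (2) shows that $q(w)$ has excess at most $\omega^2/(2\tau)$ whenever $\|Y(w)-B\theta_{\rm PO}\|\le\|w\|$. The map $Y$ is unknown and nonlinear. However, it never decreases distances, and it expands volumes by at most $N_\varepsilon(\tau)$. These two facts force a scale-invariant distribution of tilts to put mass about $1/N_\varepsilon(\tau)$ on the good set, wherever the optimum lies. Appendix B.3 gives the complete proof.

We can now read off the value of $T$ deployments in the setting of [1], where $H=\gamma I$. Let $\mathcal E(T)$ be the infimum of the excess levels that can be guaranteed with probability $1/2$ on all instances satisfying (A1)–(A3). The algorithm has $T$ deployments and is given a point $\theta_0$ as in Theorem 4.2.

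**Corollary 4.3.** *Fix $\rho<1$, and let $d,T\to\infty$ with $\log\log T=o(d)$. Then*

$$\frac{1-o(1)}{T^{1/d}}\ \le\ \frac{\mathcal E(T)}{L^2\varepsilon^2/(2\gamma)}\ \le\ \frac{1+o(1)}{\rho+(1-\rho)\,T^{1/d}} .$$

The two sides agree for every $\rho<1$ when $T=e^{o(d)}$. They also agree throughout the stated range of $T$ as $\rho\to0$.

## 5 A case study in strategic classification

The loss in Theorem 3.2 was chosen for convenience. In an application, the loss and the current population are known, and only the response to a new model is uncertain. We show that the same law governs this situation.

Let $\Theta$ be compact and convex. Let $\ell$ be three times continuously differentiable on $\mathbb R^m\times\mathbb R^d$, and strongly convex in $\theta$ uniformly over $z$. Let $P$ be a compactly supported distribution of $Z=(X,Y)$. Suppose that $\mathcal R(\theta)=\mathbb E_P\,\ell(Z;\theta)$ is minimized at an interior point $\theta_{\rm SL}$ of $\Theta$, and define $N(\tau)$ from

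$$H=\nabla^2\mathcal R(\theta_{\rm SL}).$$

Regularized logistic regression on a finite data set, as in the credit experiment of [1], satisfies these conditions when $\Theta$ is large enough.

We consider two classes of responses. In both, $\mathcal D(\theta_{\rm SL})=P$, so the institution has already retrained to stability.

- **Arbitrary responses.** This class contains every $\varepsilon$-sensitive map with $\mathcal D(\theta_{\rm SL})=P$ whose distributions are carried by $\operatorname{supp}P$. Let $\Lambda$ be the smallest Lipschitz constant of $\ell(\cdot\,;\theta_{\rm SL})$ on $\operatorname{supp}P$.

- **Strategic responses.** An agent $(x,y)\sim P$ keeps the label $y$ and reports the $x'$ that maximizes $\langle\psi(\theta),x'\rangle-\|x'-x\|^2/(2\varepsilon)$. The function $\psi$ is unknown and $1$-Lipschitz, with $\psi(\theta_{\rm SL})=0$. This is the best-response model of [1, Section 5], with quadratic costs and an unknown utility. Let $\Lambda=\|\mathbb E_P\nabla_x\ell(Z;\theta_{\rm SL})\|$.

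For either class, let $T_\varepsilon(\tau)$ be the least number of deployments that guarantees excess at most $\Lambda^2\varepsilon^2/(2\tau)$, with probability $1/2$, on every map in the class.

**Theorem 5.1.** *Consider either class, and suppose that $\Lambda>0$. For every $\tau\ge\lambda_1$ and all sufficiently small $\varepsilon$,*

$$\frac{N(\tau)}{72}-2\ \le\ T_\varepsilon(\tau)\ \le\ C\,d\,N(\tau)\log^2\frac{2d\tau}{\lambda_1},$$

*where $C$ is a universal constant.*

The proof is in Appendix B.4. Both $H$ and $\Lambda$ are determined by the loss and the current population, so the institution can compute the cost of exploration before running any experiment. Directions with curvature above $\tau$ contribute nothing to $N(\tau)$. For instance, if $\lambda_i=\gamma i^a$ and $\tau=\gamma j^a$ for an integer $j\le d$, then $N(\tau)=(j^j/j!)^a\le e^{aj}$, regardless of the dimension.

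## 6 Discussion and Future Work

Retraining makes no attempt to anticipate the response to a model. Nevertheless, if all that is known about this response is its sensitivity, no efficient method has a better worst-case guarantee. This is a minimax statement, and it is compatible with large gains on structured maps such as those of [7].

Two questions remain open. First, for fixed $\rho>0$ and exponentially many deployments, the bounds in Corollary 4.3 differ by a factor of up to $1/(1-\rho)$ in risk. We have not determined the true dependence on $\rho$ in that regime. Second, tilted retraining is analyzed at the population level. It would be useful to know how many samples are needed to retain its deployment count.

## Appendix A. Auxiliary lemmas

**Lemma A.1 (hiding a well).** *Let $x_1,\dots,x_k\in(0,1]$ and $f(u)=\frac12\sum_ix_iu_i^2$. For $v\in\mathbb R^k$, let*

$$S(v)=\{u\in\mathbb R^k:\ \|u-v\|<f(u)-f(v)+\tfrac12\}.$$

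*There is a probability measure $\nu$ on $\{u:\sum_ix_i^2u_i^2\le1\}$ such that $\nu(S(v))\le18\prod_ix_i$ for every $v$.*

*Proof.* The measure is uniform on a large subset $K$ of an ellipsoid. We slice $K\cap S(v)$ by distance from $v$ and enclose each slice in a small ellipsoid.

*Step 1: the measure.* Define

$$b_i=\frac{x_i}{1+x_i}\in(0,\tfrac12],\qquad\bar b=\frac1k\sum_ib_i,\qquad\zeta_i=x_iu_i\sqrt{\frac2{1+x_i}},\qquad\delta=\frac1{2\sqrt{k+6}} .$$

Let $E=\{u:\|\zeta\|\le1\}$, and let

$$K=\Big\{u\in E:\ \Big|\sum_i(b_i-\bar b)\zeta_i^2\Big|\le\delta\Big\}.$$

Since $x_i\le1$, every $u\in E$ satisfies $\sum_ix_i^2u_i^2\le1$.

If $u$ is uniform on $E$, then $\zeta$ is uniform on the unit ball. Thus $\mathbb E\zeta_i^4=3/((k+2)(k+4))$, and $\mathbb E\zeta_i^2\zeta_j^2=1/((k+2)(k+4))$ for $i\ne j$. The numbers $b_i-\bar b$ sum to zero. Their squares sum to at most $k/16$, because the $b_i$ lie in an interval of length $1/2$. Therefore

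$$\mathbb E\Big(\sum_i(b_i-\bar b)\zeta_i^2\Big)^2=\frac{2\sum_i(b_i-\bar b)^2}{(k+2)(k+4)}\le\frac1{8(k+6)}=\frac{\delta^2}2 .$$

Markov's inequality gives $\operatorname{vol}K\ge\frac12\operatorname{vol}E$. Let $\nu$ be uniform on $K$.

*Step 2: one slice.* Fix $v$ and $t\ge0$. Put $\sigma=t-1$ and

$$Q_t(u)=\sum_i\frac{(u_i-(1+tx_i)v_i)^2}{1+tx_i}.$$

We claim that if $u\in K\cap S(v)$ and $r=\|u-v\|$ satisfies $|r-t|\le1/(2\sqrt k)$, then

$$2Q_t(u)\le m_t:=\exp\Big(\frac3{4k}-\sigma\bar b-\frac{\sigma^2}4\Big).\tag{3}$$

For every $a\ge0$, expanding both sides verifies the identity

$$\frac{(u_i-(1+a)v_i)^2}{1+a}=(u_i-v_i)^2-a(u_i^2-v_i^2)+\frac{a^2u_i^2}{1+a}.$$

Take $a=tx_i$, sum over $i$, and use $1+tx_i=(1+x_i)(1+\sigma b_i)$. Since $f(u)-f(v)>r-\frac12$, we obtain

$$
\begin{aligned}
2Q_t(u)&=2r^2-4t\big(f(u)-f(v)\big)+t^2\sum_i\frac{\zeta_i^2}{1+\sigma b_i}\\
&\le2(r-t)^2+2t-2t^2+t^2\sum_i\frac{\zeta_i^2}{1+\sigma b_i}.
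\end{aligned}\tag{4}
$$

The function $b\mapsto t^2/(1+\sigma b)$ is nonnegative and convex on $[0,\frac12]$. It therefore lies below its chord $t^2-c\sigma b$, where $c=2t^2/(t+1)$, and this chord is nonnegative on $[0,\frac12]$. As $u\in K$,

$$t^2\sum_i\frac{\zeta_i^2}{1+\sigma b_i}\le(t^2-c\sigma\bar b)\|\zeta\|^2-c\sigma\sum_i(b_i-\bar b)\zeta_i^2\le t^2-c\sigma\bar b+c|\sigma|\delta .$$

From $c=1+\sigma(2t+1)/(t+1)$ we get $c\sigma\ge\sigma$ and $c\le1+2|\sigma|$. Substituting in (4) and using $2t-t^2=1-\sigma^2$ gives

$$2Q_t(u)\le2(r-t)^2+1-\sigma^2-\sigma\bar b+\delta|\sigma|+2\delta\sigma^2 .$$

Now $2(r-t)^2\le1/(2k)$ and $2\delta\le1/2$. Also $\delta|\sigma|\le\delta^2+\sigma^2/4\le1/(4k)+\sigma^2/4$. Hence

$$2Q_t(u)\le1+\frac3{4k}-\sigma\bar b-\frac{\sigma^2}4,$$

which implies (3).

*Step 3: summing the slices.* The ellipsoid $\{2Q_t\le m_t\}$ has squared semi-axes $m_t(1+tx_i)/2$. Those of $E$ are $(1+x_i)/(2x_i^2)$. Using $1+\sigma b_i\le e^{\sigma b_i}$, we find

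$$\frac{\operatorname{vol}\{2Q_t\le m_t\}}{\operatorname{vol}E}=\prod_ix_i\sqrt{m_t(1+\sigma b_i)}\le\exp\Big(\frac38-\frac{k\sigma^2}8\Big)\prod_ix_i .$$

Every $r\ge0$ is within $1/(2\sqrt k)$ of $t=j/\sqrt k$ for some integer $j\ge0$. For this $t$ we have $k\sigma^2=(j-\sqrt k)^2$. The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Therefore

$$\nu(S(v))\le2e^{3/8}\sum_{j\ge0}e^{-(j-\sqrt k)^2/8}\prod_ix_i\le2e^{3/8}\big(1+\sqrt{8\pi}\big)\prod_ix_i<18\prod_ix_i .\qquad∎$$

**Lemma A.2 (hard family).** *Let $\tau>\gamma$ and $f(v)=v^\top Hv/(2\tau)$ on $\mathbb R^d$. There are nonpositive $1$-Lipschitz functions $h_\circ$ and $(h_u)_{u\in\mathbb R^d}$, and a probability measure $\nu$ on the ball of radius $\tau/\gamma$, such that:*

*(a) $h_\circ(0)=0$, and $f+h_\circ\ge0$ everywhere;*

*(b) $f(u)+h_u(u)\le-\frac12$ for every $u$;*

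*(c) $\nu\{u:h_u(v)\ne h_\circ(v)\}\le18/N(\tau)$ for every $v$.*

*Proof.* Define

$$h_\circ(v)=-\min_{v'}\big(f(v')+\|v-v'\|\big),\qquad h_u(v)=\min\big\{h_\circ(v),\ \|v-u\|-f(u)-\tfrac12\big\}.$$

These functions are nonpositive and $1$-Lipschitz. Taking $v'=v$ proves (a), and (b) is immediate.

For (c), let $V$ be the span of the eigenvectors of $H$ with $\lambda_i<\tau$. Let $\nu$ be the measure on $V$ given by Lemma A.1 with $x_i=\lambda_i/\tau$. Then $\prod_ix_i=1/N(\tau)$, and $\|u\|\le1/x_1=\tau/\gamma$ on the support of $\nu$.

Fix $v$, and let $v'$ attain the minimum that defines $h_\circ(v)$. If $h_u(v)\ne h_\circ(v)$, then

$$\|u-v'\|\le\|u-v\|+\|v-v'\|<f(u)-f(v')+\tfrac12 .$$

Let $v''$ be the orthogonal projection of $v'$ onto $V$. For $u\in V$, replacing $v'$ by $v''$ increases neither $\|u-v'\|$ nor $f(v')$. Hence $u\in S(v'')$. Since $v''$ does not depend on $u$, Lemma A.1 gives (c). ∎

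We also use two published results.

**Lemma A.3 (list decoding [19]).** *Let $J\subseteq\mathbb F_q^2$, and let $n,m$ be positive integers with $m\ge2\sqrt{n|J|}$. The polynomials of degree at most $n$ whose graphs contain at least $m$ points of $J$ can all be listed in time polynomial in $q$ and $n$.*

**Lemma A.4 (change of variables [20]).** *A Lipschitz bijection $Y:\mathbb R^k\to\mathbb R^k$ is differentiable almost everywhere. For every nonnegative Borel function $\phi$,*

$$\int\phi(w)\,|\det DY(w)|\,dw=\int\phi(Y^{-1}(y))\,dy .$$

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 3.2

If $\tau\le\gamma$, then $N(\tau)=1$ and the claim is trivial. Otherwise, take the family of Lemma A.2. Let $\mathcal D_u(\theta)$ be the point mass at

$$\frac{\varepsilon\omega}{\tau}\,h_u\Big(\frac{\tau\theta}{\omega}\Big),$$

and define $\mathcal D_\circ$ from $h_\circ$ in the same way. These maps are $\varepsilon$-sensitive. The performative risk under $\mathcal D_u$ is

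$$\mathrm{PR}_u(\theta)=\frac{\omega^2}\tau\,(f+h_u)\Big(\frac{\tau\theta}\omega\Big).\tag{5}$$

For $u$ in the support of $\nu$, the point $\omega u/\tau$ lies in $\Theta$. Property (b) then gives $\min_\Theta\mathrm{PR}_u\le-\omega^2/(2\tau)$.

Fix the random seed of the algorithm and run it on $\mathcal D_\circ$. This determines $T$ deployed models and an output $\hat\theta$. Draw $u\sim\nu$. By (c), the maps $\mathcal D_u$ and $\mathcal D_\circ$ agree at all $T+1$ of these points, except with probability at most $18(T+1)/N(\tau)$.

When they agree, induction on the rounds shows that the run on $\mathcal D_u$ is identical to the run on $\mathcal D_\circ$. Property (a) gives $\mathrm{PR}_u(\hat\theta)\ge0$, so the excess is at least $\omega^2/(2\tau)$. Averaging over the seed and exchanging the two expectations yields a single $u$ with the stated property. ∎

### B.2 Proof of Theorem 3.3

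By the rescaling in (5) with $\tau=\gamma$, it suffices to prove the following claim. Given an efficiently computable $1$-Lipschitz function $h$, it is NP-hard to minimize $\frac12\|v\|^2+h(v)$ to within $(1-\eta)/2$.

*The instance.* Take a Boolean formula on $n$ variables. Put $a=\eta/4$, and let $q$ be the smallest power of $4$ with $q\ge256n/a^4$. Set $d=q^2$ and index the coordinates by $\mathbb F_q^2$. View an assignment $w\in\{0,1\}^n$ as the coefficient vector of a polynomial over $\mathbb F_q$. Let $u_w$ be $q^{-1/2}$ times the indicator of its graph, so that $\|u_w\|=1$. Define

$$h(v)=-\max\Big(\{0\}\cup\big\{1-a-\|v-u_w\|:\ w\text{ satisfies the formula}\big\}\Big).$$

This function is $1$-Lipschitz.

*Evaluating $h$.* Given a rational $v$, we show how to list all $w$ with $\|v-u_w\|<1-a$ in polynomial time. There are none if $\|v\|\ge2$. Otherwise, let $J$ be the set of coordinates at which $v$ is at least $a/(2\sqrt q)$. Then $|J|\le16q/a^2$.

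Suppose that $\|v-u_w\|<1-a$ and that the graph of $w$ meets $J$ in $m$ points. The other $q-m$ points of the graph give

$$\Big(1-\frac mq\Big)\Big(1-\frac a2\Big)^2\le\|v-u_w\|^2<(1-a)^2\le\Big(1-\frac a2\Big)^4 .$$

It follows that $m>aq/2$. By the choice of $q$, we have $aq/2\ge2\sqrt{n|J|}$. Lemma A.3, with agreement threshold $\lceil aq/2\rceil$, therefore lists every such $w$. Checking each candidate against the formula and computing its distance to $v$ evaluates $h(v)$ to any requested precision.

*The reduction.* If $w$ satisfies the formula, the objective at $u_w$ equals $-\frac12+a$. Any $v$ within $(1-\eta)/2$ of optimal then has objective at most $-\eta/4$, so $h(v)<0$. Consequently, the list computed from $v$ contains a satisfying assignment. If the formula is unsatisfiable, no list contains one. An approximate minimizer thus decides satisfiability. ∎

### B.3 Proofs of Theorem 4.2 and Corollary 4.3

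*Step 1: tilted stable points.* For $g\in\mathbb R^d$, let $G_g(\varphi)$ be the minimizer of $\mathrm{DPR}(\varphi,\cdot)-\langle g,\cdot\rangle$ over $\Theta$. Put $\theta=G_g(\varphi)$ and $\theta'=G_{g'}(\varphi')$. Adding the two first-order optimality conditions, and then using (A2) and (1), gives

$$
\begin{aligned}
\langle g-g',\theta-\theta'\rangle&\ge\langle\nabla_2\mathrm{DPR}(\varphi,\theta)-\nabla_2\mathrm{DPR}(\varphi',\theta'),\ \theta-\theta'\rangle\\
&\ge(\theta-\theta')^\top H(\theta-\theta')-\varepsilon\beta\|\varphi-\varphi'\|\,\|\theta-\theta'\| .
\end{aligned}
$$

With $g=g'$, this shows that $G_g$ is a $\rho$-contraction, as in [1, Theorem 3.5]. Let $q(w)$ be its fixed point for $g=B^\top w$. In particular, $q(0)=\theta_{\rm PS}$. Applying the same inequality at two fixed points, with $\Delta=q(w)-q(w')$, gives

$$\langle w-w',B\Delta\rangle\ge\Delta^\top(H-\varepsilon\beta I)\Delta\ge\sum_{i=1}^k\kappa_i(B\Delta)_i^2,\qquad\kappa_i=\frac{\lambda_i-\varepsilon\beta}{\tau-\lambda_i}>0 .\tag{6}$$

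*Step 2: good tilts.* Define $Y(w)=w+Bq(w)$ and $y_*=B\theta_{\rm PO}$. Let $v=\theta_{\rm PO}-q(w)$. The optimality condition at $q(w)$ gives $\langle F(q(w)),v\rangle\ge\langle w,Bv\rangle$. Also $\tau I-H\preceq B^\top B$. By (2),

$$\mathrm{Exc}(q(w))\le\frac{\omega^2}{2\tau}+\frac{\|Bv\|^2}2-\langle w,Bv\rangle=\frac{\omega^2}{2\tau}+\frac{\|Y(w)-y_*\|^2-\|w\|^2}2 .$$

Call $w$ *good* if $\|Y(w)-y_*\|\le\max\{\|w\|,s\}\le R$. For good $w$,

$$\mathrm{Exc}(q(w))\le\frac{\omega^2}{2\tau}+\frac{s^2}2=\Big(1+\frac\eta2\Big)\frac{\omega^2}{2\tau}.\tag{7}$$

*Step 3: the map $Y$.* Let $M=\operatorname{diag}(\kappa_i)$. By (6) and Cauchy–Schwarz,

$$\|M^{1/2}B\Delta\|\le\|M^{-1/2}(w-w')\|,\tag{8}$$

so $Y$ is Lipschitz. Inequality (6) also gives $\langle Y(w)-Y(w'),w-w'\rangle\ge\|w-w'\|^2$. For any $y$ and small $\alpha>0$, the map $w\mapsto w-\alpha(Y(w)-y)$ is therefore a contraction. Hence $Y$ is a bijection, and its inverse is $1$-Lipschitz.

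At a point of differentiability, write $DY=I+J$. By (8), the matrix $C=M^{1/2}JM^{1/2}$ has operator norm at most $1$. The $i$th column of $M+C$ thus has length at most $\kappa_i+1$. Hadamard's inequality gives

$$|\det DY|=\frac{|\det(M+C)|}{\det M}\le\prod_{i=1}^k\frac{\kappa_i+1}{\kappa_i}=N_\varepsilon(\tau).\tag{9}$$

*Step 4: the probability of a good tilt.* Let $A_k$ be the surface measure of the unit sphere in $\mathbb R^k$, with $A_1=2$. The normalizing constant of the density of $w$ is $A_k(1/k+\log(R/s))$. Since $R/s\le\Gamma$ and $\Gamma\ge6$, this constant is at most $2A_k\log\Gamma$.

Define the $1$-Lipschitz function $r(y)=\max\{\|Y^{-1}(y)\|,s\}$. By (9) and Lemma A.4,

$$\Pr[w\text{ is good}]\ge\frac1{2A_kN_\varepsilon(\tau)\log\Gamma}\int_{\{y:\ \|y-y_*\|\le r(y)\le R\}}r(y)^{-k}\,dy .\tag{10}$$

Put $r_0=2\omega\sqrt\tau/\gamma$, so that $s\le r_0$ and $R=(k+1)r_0$. We have $Y^{-1}(B\theta_{\rm PS})=0$ and $\|B\|\le\sqrt\tau$. Proposition 3.1(a) therefore gives $r(y_*)\le r_0$.

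Fix a unit vector $\xi$. Let $t_*$ be the smallest $t\ge0$ with $r(y_*+t\xi)\le(1+1/k)t$. Since $s\le r(y_*+t\xi)\le r_0+t$, we have $0<t_*\le kr_0$. For $t<t_*$,

$$t\le r(y_*+t\xi)\le R,$$

so this part of the ray lies in the domain of integration in (10). If also $t\ge(1-1/k)t_*$, the Lipschitz property gives $r(y_*+t\xi)\le(1+2/k)t_*$. In polar coordinates around $y_*$, the ray therefore contributes at least

$$\int_{(1-1/k)t_*}^{t_*}\frac{t^{k-1}\,dt}{(1+2/k)^k\,t_*^k}=\frac{1-(1-1/k)^k}{k(1+2/k)^k}\ge\frac{1-e^{-1}}{e^2k}\ge\frac1{12k}.$$

The integral in (10) is thus at least $A_k/(12k)$. Hence $w$ is good with probability at least $1/(24kN_\varepsilon(\tau)\log\Gamma)$.

*Step 5: finitely many retraining steps.* Write $g=B^\top w$ and $q=q(w)$. Then $\|g\|\le\sqrt\tau R\le\Gamma\omega$. The first inequality of (6), with $w'=0$, gives $\|q-\theta_{\rm PS}\|\le\|g\|/(\gamma(1-\rho))$. By contraction,

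$$\chi:=\|\theta_{n-1}-q\|\le\rho^{n-1}\frac{2\Gamma\omega}{\gamma(1-\rho)} .$$

Also $\|\theta_n-q\|\le\chi$ and $\|\theta_n-\theta_{n-1}\|\le2\chi$. We use (1), then the definition of $\theta_n$, and then (1) again:

$$
\begin{aligned}
\mathrm{PR}(\theta_n)&\le\mathrm{DPR}(\theta_{n-1},\theta_n)+2\omega\chi\\
&\le\mathrm{DPR}(\theta_{n-1},q)+\|g\|\chi+2\omega\chi\\
&\le\mathrm{PR}(q)+(\|g\|+3\omega)\chi .
\end{aligned}\tag{11}
$$

The choice of $n$ ensures $\rho^{n-1}\le(1-\rho)/(3\Gamma^3)$. Therefore

$$(\|g\|+3\omega)\chi\le2\Gamma\omega\chi\le\frac{4\omega^2}{3\gamma\Gamma}\le\frac\eta2\cdot\frac{\omega^2}{2\tau}.$$

Together with (7), this proves the claim for one trial. Running $\lceil24kN_\varepsilon(\tau)\log\Gamma\,\log(1/p)\rceil$ trials, each with $n+1$ deployments, proves the theorem. ∎

*Proof of Corollary 4.3.* For the lower bound, apply Theorem 3.2 with $\theta_0=0$, and let $\tau$ decrease to $\gamma(36(T+1))^{1/d}$. This gives

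$$\mathcal E(T)\ge\frac{\omega^2}{2\gamma}\,(72\,T)^{-1/d}.$$

For the upper bound, take $\eta=1/d$ and $p=1/2$. When $\gamma<\tau\le\gamma T^{1/d}$, Theorem 4.2 uses at most $U N_\varepsilon(\tau)$ deployments, where $U=C_\rho\,d\log^2(6d^2T)$ and $C_\rho\ge1$ depends only on $\rho$. Our hypothesis on $T$ gives $U^{1/d}\to1$.

If $T>U$, choose $\tau=\gamma\big(\rho+(1-\rho)(T/U)^{1/d}\big)$. Then $N_\varepsilon(\tau)=T/U$, and the claimed bound follows.

If $T\le U$, then $T^{1/d}=1+o(1)$, and we run ordinary retraining. Proposition 3.1(a) and (11) with $g=0$ bound its excess by $\omega^2/(2\gamma)+3\rho^{T-1}\omega^2/\gamma$, which suffices. ∎

### B.4 Proof of Theorem 5.1

In this proof, constants in $O(\cdot)$ may depend on $\ell$, $P$, $\Theta$, and $\tau$. They do not depend on $\varepsilon\le1$ or on the distribution map.

A strategic response translates all features by $\varepsilon\psi(\theta)$, so it is $\varepsilon$-sensitive. In both classes, all induced distributions are supported in one fixed ball. On the product of that ball with $\Theta$, the functions $\ell$, $\nabla_\theta\ell$, and $\nabla^2_\theta\ell$ are Lipschitz.

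**Upper bound.** The point $\theta_{\rm SL}$ is stable for every map in the class. By Proposition 3.1(a), all optima lie in a known ball $\Theta'$ of radius $O(\varepsilon)$ around it. For small $\varepsilon$ we have $\Theta'\subseteq\Theta$, and we restrict the problem to $\Theta'$.

On $\Theta'$, the first inequality of (1) holds with $L=\Lambda+O(\varepsilon)$:

- For arbitrary responses, $\ell(\cdot\,;\theta)-\ell(\cdot\,;\theta_{\rm SL})$ is $O(\varepsilon)$-Lipschitz for $\theta\in\Theta'$.
- For strategic responses, the translations $a$ have length $O(\varepsilon^2)$. On the ball containing them, the gradient of $a\mapsto\mathbb E_P\,\ell((X+a,Y);\theta)$ has norm $\Lambda+O(\varepsilon)$.

The second inequality of (1) holds with $\beta=O(1)$. Moreover, $\nabla_2^2\mathrm{DPR}(\varphi,\theta)=H+O(\varepsilon)$ for $\varphi,\theta\in\Theta'$, so (A2) holds with the matrix $(1-O(\varepsilon))H$.

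Apply Theorem 4.2 with $\theta_0=\theta_{\rm SL}$, target $\tau'=(1+1/d)\tau$, $\eta=1/(2d)$, and $p=1/2$. For small $\varepsilon$, the resulting excess is at most $\Lambda^2\varepsilon^2/(2\tau)$. As $\varepsilon\to0$, we have $\rho\to0$ and $N_\varepsilon(\tau')\to N(\tau')\le eN(\tau)$. Also $\Gamma\le25d^2\tau/\lambda_1$ for small $\varepsilon$. This gives the stated number of deployments.

**Lower bound.** Put $\tau'=2^{-1/d}\tau$, so that $N(\tau')\ge N(\tau)/2$. If $\tau'\le\lambda_1$, then $N(\tau)\le2$ and there is nothing to prove. Assume from now on that $\tau'>\lambda_1$.

*Step 1: a path of distributions.* We construct distributions $(P_s)_{0\le s\le s_0}$ with $P_0=P$, and a number $\Lambda'>2^{-1/(2d)}\Lambda$, such that

$$\mathbb E_{P_s}\ell(Z;\theta)=\mathcal R(\theta)-\Lambda's+O\big(s\|\theta-\theta_{\rm SL}\|+s^2\big).\tag{12}$$

The path will also have the following property. Whenever $s(\cdot):\Theta\to[0,s_0]$ is $\varepsilon$-Lipschitz and vanishes at $\theta_{\rm SL}$, the map $\theta\mapsto P_{s(\theta)}$ belongs to the class.

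For strategic responses, let $\xi=\mathbb E_P\nabla_x\ell(Z;\theta_{\rm SL})/\Lambda$, and obtain $P_s$ by translating the features by $-s\xi$. Taylor's theorem gives (12) with $\Lambda'=\Lambda$ and $s_0=1$. The map $\theta\mapsto P_{s(\theta)}$ arises from $\psi(\theta)=-s(\theta)\xi/\varepsilon$.

For arbitrary responses, choose distinct $z,z'\in\operatorname{supp}P$ with

$$\ell(z;\theta_{\rm SL})-\ell(z';\theta_{\rm SL})>2^{-1/(2d)}\Lambda\|z-z'\| .$$

Let $P_U$ be $P$ conditioned on a small ball $U$ around $z$, and put $c=\mathbb E_{P_U}\|Z-z'\|$. If $U$ is small enough, then

$$\Lambda':=\frac{\mathbb E_{P_U}\ell(Z;\theta_{\rm SL})-\ell(z';\theta_{\rm SL})}{c}>2^{-1/(2d)}\Lambda .$$

Set $P_s=P+(s/c)(\delta_{z'}-P_U)$, which is a probability measure for $0\le s\le s_0:=cP(U)$. By duality, $W_1(P_s,P_{s'})=|s-s'|$. The expected loss is affine in $s$, with a slope that is Lipschitz in $\theta$, so (12) holds.

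*Step 2: embedding the hard family.* Take $f$, $\nu$, $h_\circ$, and $h_u$ from Lemma A.2 at level $\tau'$. Let $C_0$ be the maximum of $f+\frac12$ on the support of $\nu$. Replace each function $h$ in the family by $\max\{h,-C_0\}$. This makes the functions uniformly bounded and preserves every conclusion of the lemma.

Put $\omega=\Lambda'\varepsilon$ and $v(\theta)=\tau'(\theta-\theta_{\rm SL})/\omega$. Define

$$\mathcal D_u(\theta)=P_{s_u(\theta)},\qquad s_u(\theta)=-\frac{\varepsilon\omega}{\tau'}\,h_u(v(\theta)),$$

and define $\mathcal D_\circ$ in the same way. The function $s_u$ is nonnegative, $\varepsilon$-Lipschitz, and $O(\varepsilon^2)$. Thus, for small $\varepsilon$, the map $\mathcal D_\circ$ lies in the class, and so does $\mathcal D_u$ whenever $h_u(0)=0$. Call such $u$ *admissible*.

By (12), each of these maps has performative risk at least $\mathcal R(\theta)-O(\varepsilon^2)$ on $\Theta$. By strong convexity of $\mathcal R$, this is at least $\mathcal R(\theta_{\rm SL})$ outside a ball of radius $O(\varepsilon)$ around $\theta_{\rm SL}$. Enlarge the ball by a constant factor so that it contains $\theta_{\rm SL}+\omega u/\tau'$ for every $u$ in the support of $\nu$. For small $\varepsilon$ the ball lies in $\Theta$. Inside it, (12) and a Taylor expansion of $\mathcal R$ give

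$$\mathrm{PR}_u(\theta)=\mathcal R(\theta_{\rm SL})+\frac{\omega^2}{\tau'}\,(f+h_u)(v(\theta))+O(\varepsilon^3).$$

By properties (a) and (b) of Lemma A.2, every $\theta\in\Theta$ with $h_u(v(\theta))=h_\circ(v(\theta))$ therefore has excess at least $\omega^2/(2\tau')-O(\varepsilon^3)$ under $\mathcal D_u$. Since $\Lambda'^2/\tau'>\Lambda^2/\tau$, this is larger than $\Lambda^2\varepsilon^2/(2\tau)$ for small $\varepsilon$.

*Step 3: counting deployments.* Let $\mu=18/N(\tau')\le36/N(\tau)$, and draw $u\sim\nu$. By property (c), $u$ is admissible with probability at least $1-\mu$.

Suppose that an algorithm with $T$ deployments succeeds with probability $1/2$ on every map in the class. The event that $u$ is admissible and the algorithm succeeds on $\mathcal D_u$ then has probability at least $(1-\mu)/2$. By comparison with the run on $\mathcal D_\circ$, as in Appendix B.1, this event has probability at most $(T+1)\mu$. Hence

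$$T\ge\frac1{2\mu}-\frac32\ge\frac{N(\tau)}{72}-2 .\qquad∎$$
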